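# HiPPO-Prophecy Sharpened: Optimal Rates for Differentiating a Signal in Context with State-Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a state space model (SSM) with $N$ hidden states can compute the derivative of an input whose $k$-th derivative is bounded by $L$. The HiPPO-Prophecy paper states the bound $O(L/N^{k-2})$ for the FouT parametrization. We prove that the optimal error is $\Theta(L/N^{k-1})$ for FouT and $\Theta(L/N^{2k-2})$ for LegT and time-invariant LegS. The upper bounds hold for the actual finite recurrence and for non-periodic inputs, and one linear readout attains them for every $k\ge2$. The lower bounds hold even for nonlinear readouts. For a large class of state matrices, including LegT and LegS, we find the exact asymptotic error, which depends on the matrix only through its trace. We also bound the error of next-value prediction after discretization.

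## 1 Introduction

A sequence model performs autoregressive in-context learning when it predicts the next value of an unseen sequence with its weights held fixed. Arangath Joseph, Haefeli, Liniger and Gulcehre [1] proposed a mechanism for this in SSMs: read the derivative of the input from a HiPPO state [2, 3, 4] and integrate it. Their main theorem states that a particular readout of the FouT state has error $O(L/N^{k-2})$ whenever $|u^{(k)}|\le L$ and $k\ge3$. They give no lower bound and no rate for the Legendre bases. Their proof also relies on a decay of Fourier coefficients that requires periodicity, and without that assumption their bound can fail (§4).

Later work on HiPPO treats the convergence of LegS discretizations [5] and memories designed for forecasting [6]. Andrieu et al. [7] show that a contracting recurrence of fixed size encodes derivatives of its input when its gain is large. Causal Jacobi differentiators [8] use exact projections of fixed degree on a shrinking window. To our knowledge, the optimal dependence on $N$ was not known for any of the recurrences studied here.

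Our tools come from the theory of exponential sums. The sum of the exponents governs the inequalities of Newman [9] and Borwein and Erdélyi [10], which give the order of our lower bound for real spectra. Our use of contour integrals of Blaschke products follows Newman. Bessel limits of Müntz–Legendre polynomials with real exponents are due to Stefánsson [12], and limit relations between polynomial and entire-function extremal problems are developed in [13]. We need $L^1$ limits for complex spectra, a separate analysis of the FouT spectrum, and a readout that does not depend on $k$.

We prove the following.

- An explicit readout, independent of $k$ and $L$, has error $O(L/N^{k-1})$ for FouT and $O(L/N^{2k-2})$ for LegT and LegS, up to an exponentially decaying transient. (§3, Theorem 4)
- No readout improves these orders. If the trace of $A$ dominates its spectral radius by a power of $N$, the optimal error is asymptotic to $\kappa_kL\,|2\operatorname{tr}A|^{1-k}$ with a universal constant $\kappa_k$. (§3, Theorem 5)
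- The integrated output tracks the input without drift, and the discretized model predicts the next value at a corresponding rate. (§3, Corollaries 6 and 7)

## 2 SSMs and HiPPO Parametrizations

We consider real systems with scalar input and output,
$$\dot x=Ax+Bu,\qquad y=Cx+Du,\qquad x(t)\in\mathbb R^N. \tag{1}$$
Throughout, $(A,B)$ is controllable and the eigenvalues of $A$ have negative real part. Put
$$\sigma=-\operatorname{tr}A,\qquad \rho=\text{the spectral radius of }A.$$
We call a family of such systems, indexed by $N$, *damped* if there is $\varepsilon\in(0,1]$ with $\rho\le N^{-\varepsilon}\sigma$ for all large $N$.

Appendix A recalls the HiPPO matrices, with their standard unit time scale, and proves the following facts.

| Family | $\sigma$ | $\rho$ |
|---|---|---|
| FouT with feedback gain $\gamma>0$ (standard: $\gamma=2$) | $\gamma N$ | $\le(\pi+\gamma)N$ |
| LegT | $N^2$ | $\le2N^{3/2}$ |
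| LegS (time-invariant) | $N(N+1)/2$ | $N$ |

Thus LegT and LegS are damped. FouT needs its own argument.

For an integer $k\ge2$, let $W_k(L)$ be the set of signals whose $(k-1)$-th derivative is $L$-Lipschitz. With *finite context*, the model starts from $x(0)=0$. With *infinite context*, $u$ is defined on $\mathbb R$ and $x(t)=\int_0^\infty e^{A\tau}Bu(t-\tau)\,d\tau$. The integral converges because $u$ grows at most polynomially. The optimal error with infinite context is
$$E_k=\inf_{\Psi}\ \sup_{u\in W_k(1)}\big|\dot u(0)-\Psi(x(0),u(0))\big|,$$
where $\Psi$ ranges over all functions $\mathbb R^{N+1}\to\mathbb R$. On $W_k(L)$ the optimal error is $LE_k$.

Constants $c,c_k$ and implied constants may depend on $k$ and on $\gamma$ or $\varepsilon$. They never depend on $N$, $t$ or $u$.

## 3 Optimal Differentiation with SSMs

We proceed in four steps. We **(1)** reduce the choice of a readout to the choice of an exponential sum, **(2)** construct one from separate parts of the spectrum, **(3)** bound its error and prove optimality, and **(4)** return to discrete time.

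**(1)** Let $\Lambda$ be a finite multiset in the open left half-plane, closed under conjugation. Let $\mathcal E(\Lambda)$ be the space of real functions on $[0,\infty)$ with Laplace transform
$$\hat f(s)=P(s)\Big/\prod_{\lambda\in\Lambda}(s-\lambda),\qquad \deg P<|\Lambda|.$$
Write $\mathcal E$ when $\Lambda$ is the spectrum of $A$. By controllability, $C\mapsto Ce^{At}B$ is a bijection onto $\mathcal E$. Differentiation is a bijection of $\mathcal E$.

For $f\in\mathcal E$ and $u\in W_k(L)$, integration by parts gives
$$\sum_{j<k}f^{(k-1-j)}(0)\,u^{(j)}(t)+(f^{(k)}*u)(t)=(f*u^{(k)})(t)+\sum_{j<k}f^{(k-1-j)}(t)\,u^{(j)}(0), \tag{2}$$
where the convolutions are over $[0,t]$. With infinite context they are over $[0,\infty)$, and the last sum is absent.

Call a function $K$ a *$k$-kernel* if $K^{(j)}(0)=0$ for $j<k-2$ and $K^{(k-2)}(0)=1$. Unless indicated otherwise, $L^p$ norms are taken on $(0,\infty)$.

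**Proposition 1 (Kernel Characterization).** *If $N\ge k-1$, then $E_k=\min\{\|K\|_1: K\in\mathcal E\text{ is a }k\text{-kernel}\}$, and a linear readout attains $E_k$.*

This is an instance of the usual duality in optimal recovery [14]. We prove it in Appendix B.1.

**(2)** Let $\|f\|_*=\int_0^\infty e^{\alpha t}|f(t)|\,dt$. For a damped family we take $\alpha=\sigma/(4N^2)$, so $\alpha\ge1/8$ for LegT and LegS. For FouT, $\alpha>0$ is a constant chosen in Appendix C.

**Proposition 2 (Building Blocks).** *For FouT and for every damped family, there are constants $\theta,\Gamma>0$ and integers $p=p(N)\to\infty$ with the following property. For large $N$, the spectrum of $A$ contains disjoint sub-multisets $\Lambda_1,\dots,\Lambda_p$, and there are $f_i\in\mathcal E(\Lambda_i)$ with*
$$f_i(0)=1,\qquad f_i'(0)=0,\qquad \|f_i^{(j)}\|_*\le\Gamma\omega_i^{\,j-1}\quad(j=0,1,2), \tag{3}$$
*where $\omega_i=\theta\sigma2^{-i^2}$.*

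The blocks are constructed in Appendices B.3 and C. We combine them by convolution. The rapid decrease of the scales $\omega_i$ keeps the constants independent of the number of blocks.

**Proposition 3 (Construction of $C$ and $D$).** *For $0\le j\le p+1$, put $K_j=(f_1*\dots*f_p)^{(p+1-j)}$. Then $K_j\in\mathcal E$, so*
$$Ce^{At}B=-K_0(t),\qquad D=0 \tag{4}$$
*defines a readout. We have $K_2(0)=1$ and $K_j(0)=0$ for all other $j\ge1$. Moreover $\|K_j\|_*\le c_j\sigma^{1-j}$, with $c_j$ independent of $p$.*

*Proof.* The $\Lambda_i$ are disjoint, so $K_{p+1}\in\mathcal E$. Since $\hat f_i=s^{-1}+O(s^{-3})$ at infinity, $\hat K_{p+1}=s^{-p}+O(s^{-p-2})$. This gives the initial values.

The norm $\|\cdot\|_*$ extends to measures and is submultiplicative under convolution. Let $\delta_0$ be the unit mass at $0$ and put $G_i=\delta_0+f_i'$, so that $\hat G_i=s\hat f_i$. Write $G_{i,j}=G_i*\dots*G_j$, with $G_{i,j}=\delta_0$ if $j<i$. Because $f_j'(0)=0$, for $j>i$ we have
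$$G_{i,j}-G_{i,j-1}=G_{i,j-2}*G_{j-1}*f_j'=G_{i,j-2}*f_{j-1}*f_j''.$$
The right side has norm at most $\Gamma^2(\omega_j/\omega_{j-1})\|G_{i,j-2}\|_*$. Since $\sum_{j\ge2}\omega_j/\omega_{j-1}<1$, induction gives
$$\|G_{i,j}\|_*\le(1+\Gamma)\prod_{l=i+1}^{j}\big(1+\Gamma^2\omega_l/\omega_{l-1}\big)\le(1+\Gamma)e^{\Gamma^2}.$$
Comparing Laplace transforms, we find
$$K_j=f_1*\dots*f_{j-1}*G_{j,p}\ \ (j\ge2),\qquad K_1=G_{1,p}-\delta_0,\qquad K_0=\sum_{l=1}^pG_{1,l-1}*f_l''.$$
The bounds now follow from (3). ∎

**(3)** We can now state the main results, which are proved in Appendix D.

**Theorem 4 (Approximation Error).** *Take FouT or any damped family, with the readout (4) and $x(0)=0$. For every $k\ge2$ there is $N_k$ such that, for all $N\ge N_k$, $u\in W_k(L)$ and $t\ge0$,*
$$|\dot u(t)-y(t)|\le\frac{c_kL}{\sigma^{k-1}}+c_ke^{-\alpha t}\sum_{j<k}\sigma^{1-j}|u^{(j)}(0)|.$$
*With infinite context the second term is absent. The first term is $O(L/N^{k-1})$ for FouT and $O(L/N^{2k-2})$ for LegT and LegS.*

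For these three families, a context of length $O(k\log N)$ reduces the transient to the order $\sigma^{1-k}$ of the first term.

Let $\mathcal P$ be the space of entire functions $f$ that are real on $\mathbb R$, integrable on $(0,\infty)$, and satisfy $\sup_{t\in\mathbb C}|f(t)|e^{-2\sqrt{|t|}}<\infty$. Define
$$\kappa_k=\inf\{\|f\|_1: f\in\mathcal P\text{ is a }k\text{-kernel}\}.$$

**Theorem 5 (Optimality and Exact Constant).** *Let $k\ge2$.*

*(a) Every system (1) with $N\ge k-1$ satisfies $E_k\ge e^{-1}(\rho+2\sigma)^{1-k}$. Hence $E_k=\Theta(\sigma^{1-k})$ for FouT and for every damped family.*

*(b) We have $0<\kappa_k<\infty$, and every damped family satisfies*
$$\lim_{N\to\infty}(2\sigma)^{k-1}E_k=\kappa_k.$$

For the integrated output $u_N(t)=\int_0^ty(s)\,ds$, the bound stated in [1] is $O(Lt/N^{k-2})$. Our readout removes the factor $t$ and gives $O(L/N^k)$ for FouT and $O(L/N^{2k})$ for LegT and LegS, again up to a transient.

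**Corollary 6 (Tracking without Drift).** *In the setting of Theorem 4, for all sufficiently large $N$,*
$$|u(t)-u_N(t)|\le\frac{c_kL}{\sigma^{k}}+c_ke^{-\alpha t}\sum_{j<k}\sigma^{-j}|u^{(j)}(0)|.$$

**(4)** For samples $u_n=u(n\Delta)$, consider the predictor
$$x_{n+1}=\bar Ax_n+\bar Bu_n,\qquad \hat u_{n+1}=\bar Cx_{n+1}+\bar Du_n.$$
Zero-order hold takes $\bar A=e^{\Delta A}$ and $\bar B=A^{-1}(\bar A-I)B$. The bilinear rule takes $\bar A=(I-\frac\Delta2A)^{-1}(I+\frac\Delta2A)$ and $\bar B=\Delta(I-\frac\Delta2A)^{-1}B$.

**Corollary 7 (Next-Value Prediction).** *Take FouT with zero-order hold, or a damped family with either rule. For each $k\ge2$, all large $N$ and all $0<\Delta\le1/\rho$, there are $\bar C,\bar D$ such that, with infinite context,*
$$|u_{n+1}-\hat u_{n+1}|\le c_kL\,\Delta\,(\Delta+1/\sigma)^{k-1}\qquad\text{for all }u\in W_k(L).$$
*The constant does not depend on $\Delta$.*

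The proof is in Appendix E.

## 4 Examples

**Legendre and diagonal models.** Theorem 5 gives
$$E_k^{\rm LegT}\sim\frac{\kappa_k}{2^{k-1}N^{2k-2}},\qquad E_k^{\rm LegS}\sim\frac{\kappa_k}{N^{2k-2}}.$$
By Proposition 1, the model $A=-\operatorname{diag}(1,\dots,N)$, $B=(1,\dots,1)^\top$ has exactly the same optimal error as LegS. FouT needs on the order of $N^2$ states to match these models.

**The earlier FouT readout on a ramp.** The readout analysed in [1] is $y=-2\sqrt2\pi\sum_{n=1}^Mn\,x_n^s$, where $N=2M+1$. Take $u(t)=t$, for which $L=0$. In the coordinates (5) below, the state approaches the solution
$$z_0=t-1/\gamma,\qquad z_n=-1/(2\pi\mathrm in)\quad(n\ne0).$$
Thus $x_n^s\to\sqrt2/(2\pi n)$ and $y\to1-N$, whereas $\dot u=1$. Exact Fourier coefficients give the same output, because $\int_0^1(t-\tau)e^{2\pi\mathrm in\tau}d\tau=-1/(2\pi\mathrm in)$. The coefficient estimate in [1] omits these boundary terms. The error of the readout (4) on this input tends to zero exponentially.

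**Noisy inputs.** A perturbation of $u$ bounded by $\eta$ changes the output of (4) by at most $\eta\|K_0\|_1\le c\sigma\eta$. The faster Legendre rates therefore come with a larger bound on noise amplification.

## 5 Conclusions

For FouT, LegT and LegS, the best possible error in reading the derivative from the state has order $L|\operatorname{tr}A|^{1-k}$. One readout attains this order for every smoothness $k$.

Our results are asymptotic in $N$ for fixed $k$. We have not optimized $c_k$ or $N_k$, and both grow quickly with $k$. The lower bounds concern continuous time and infinite context. The exact constant for FouT and its behaviour under bilinear discretization remain open.

## Appendix A Parametrizations

### A.1 HiPPO-LegT

For $0\le n,m<N$, put $B_n=\sqrt{2n+1}$ and
$$A_{nm}=-B_nB_m\ \ (m\le n),\qquad A_{nm}=-(-1)^{n-m}B_nB_m\ \ (m>n).$$
This is the form in [3]. It agrees with [1] up to a diagonal change of basis and the sign convention for $A$. Clearly $\sigma=N^2$.

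Identify vectors with polynomials of degree less than $N$ through the orthonormal Legendre basis $\sqrt{2n+1}\,P_n(1-2\tau)$ of $L^2(0,1)$. Then $B^\top v=v(0)$ and $Av=-v'-v(0)B$. The polynomial $B(\tau)$ has degree $N-1$, so its derivatives span the space. This proves controllability.

If $Av=\lambda v$, then $2\operatorname{Re}\lambda\,\|v\|^2=-|v(0)|^2-|v(1)|^2$. So $\operatorname{Re}\lambda\ge0$ forces $v(0)=0$ and $v'=-\lambda v$, hence $v=0$. This proves stability.

The rank-one determinant formula gives
$$Q(s):=\det(sI-A)=s^N+\sum_{j<N}(-1)^jB^{(j)}(0)\,s^{N-1-j},$$
and a telescoping sum gives
$$(-1)^jB^{(j)}(0)=\sum_{n=j}^{N-1}(2n+1)\frac{(n+j)!}{j!\,(n-j)!}=\frac{N\,(N+j)!}{(j+1)!\,(N-j-1)!}.$$
This is the Padé denominator of [3, 4]. Comparing coefficients shows that $sQ''-(s+2N-1)Q'+NQ=0$. The roots are nonzero, so this equation forces them to be simple.

At a leftmost root $\lambda$, the number
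$$1+\frac{2N-1}{\lambda}=\frac{Q''(\lambda)}{Q'(\lambda)}=\sum_{\mu\ne\lambda}\frac2{\lambda-\mu}$$
has nonpositive real part. Hence $|\lambda|^2\le(2N-1)|\operatorname{Re}\lambda|$, and every root has $|\operatorname{Re}\mu|\le2N$. Also $\sum\mu^2=\operatorname{tr}A^2=\big(\sum_n(-1)^n(2n+1)\big)^2\ge0$. Therefore
$$\rho^2\le\sum|\mu|^2\le2\sum(\operatorname{Re}\mu)^2\le4N\sigma=4N^3.$$

### A.2 HiPPO-LegS

We use the time-invariant system of [3]. Here $B_n=\sqrt{2n+1}$, and $A$ is lower triangular with $A_{nn}=-(n+1)$ and $A_{nm}=-B_nB_m$ for $m<n$. Its eigenvalues are $-1,\dots,-N$. Since $A+A^\top+BB^\top=-I$, a left eigenvector orthogonal to $B$ would have eigenvalue $-1/2$. So the pair is controllable.

### A.3 HiPPO-FouT

Let $N=2M+1$, $z_0=x_0$ and $z_{\pm n}=(x_n^c\pm\mathrm ix_n^s)/\sqrt2$, where $x_n^c,x_n^s$ are the cosine and sine states. The recurrence is
$$\dot z_n=2\pi\mathrm in\,z_n+\gamma\Big(u-\sum_{|m|\le M}z_m\Big),\qquad|n|\le M. \tag{5}$$
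The Fourier basis on a unit window corresponds to $\gamma=2$. If the indices in the matrix printed in [1] are read literally, one gets $\gamma=1$ with time sped up by a factor of two. Allowing any fixed $\gamma>0$ covers both readings.

In these unitary coordinates, $A=\operatorname{diag}(2\pi\mathrm in)-\gamma\mathbf 1\mathbf 1^\top$ and $B=\gamma\mathbf 1$. Thus $\sigma=\gamma N$ and $\rho\le(\pi+\gamma)N$. The pair arises by state feedback from a controllable diagonal pair, so it is controllable. An eigenvector satisfies $\operatorname{Re}\lambda\,\|z\|^2=-\gamma|\mathbf 1^\top z|^2$. If $\mathbf 1^\top z=0$, then $z$ is an eigenvector of the diagonal part and has exactly one nonzero entry, a contradiction. So $A$ is stable.

## Appendix B Proofs

### B.1 Kernel Characterization

*Proof of Proposition 1.* The transform $s^{N-k+1}/\det(sI-A)$ defines a $k$-kernel in $\mathcal E$. As $\mathcal E$ is finite-dimensional, the minimum $\mu>0$ is attained by some $K$. Choose $Ce^{At}B=-K^{(k)}(t)$ and $D=-K^{(k-1)}(0)$. By (2), $\dot u-y=K*u^{(k)}$, so $E_k\le\mu$.

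For the converse, let $V=\{f\in\mathcal E:f^{(j)}(0)=0\text{ for }j<k-2\}\subset L^1$. The functional $f\mapsto\mu f^{(k-2)}(0)$ has norm one on $V$. By Hahn–Banach it is represented by some $v$ with $\|v\|_\infty\le1$. Hence there are numbers $b_j$, with $b_{k-2}=\mu$, such that
$$\int_0^\infty fv=\sum_{j=0}^{k-2}b_jf^{(j)}(0)\qquad\text{for all }f\in\mathcal E.$$
Define $u\in W_k(1)$ by $u^{(k)}(-\tau)=v(\tau)$ and $u^{(k)}(\tau)=0$ for $\tau>0$, with $u(0)=0$ and $u^{(k-1-j)}(0)=b_j$. Then (2), with infinite context, gives $(f^{(k)}*u)(0)=0$ for every $f\in\mathcal E$. Thus $x(0)=0$. The inputs $\pm u$ give $\Psi$ the same arguments and have derivatives $\pm\mu$, so $E_k\ge\mu$. ∎

### B.2 Two Lemmas on Exponential Sums

For $\Lambda=\{\lambda_1,\dots,\lambda_n\}$, put $a_j=-\operatorname{Re}\lambda_j$, $\sigma(\Lambda)=\sum a_j$, $\rho(\Lambda)=\max|\lambda_j|$ and
$$\beta_j(s)=\frac{s+\bar\lambda_j}{s-\lambda_j}=1-\frac{2a_j}{s-\lambda_j}.$$

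**Lemma 8.** *Write $\sigma=\sigma(\Lambda)$ and $\rho=\rho(\Lambda)$. For $f\in\mathcal E(\Lambda)$, $r>0$, $j\ge0$ and $t\in\mathbb C$,*
$$|f^{(j)}(t)|\le(\rho+r)^{j+1}\,\frac{2\sigma}r\,e^{2\sigma/r+(\rho+r)|t|}\,\|f\|_1.$$

*Proof.* The functions $\phi_l$ with
$$\hat\phi_l(s)=\frac{\sqrt{2a_l}}{s-\lambda_l}\prod_{m<l}\beta_m(s)$$
form the classical Takenaka–Malmquist, or Müntz–Legendre, orthonormal basis of the complex span of $\mathcal E(\Lambda)$ in $L^2$ (see [11]). Since $\phi_l(0)=\sqrt{2a_l}$, we have $|f(0)|\le\sqrt{2\sigma}\|f\|_2$. Applying this to the translates $f(\cdot+\tau)$, $\tau\ge0$, gives $\|f\|_\infty\le\sqrt{2\sigma}\|f\|_2$. As $\|f\|_2^2\le\|f\|_\infty\|f\|_1$, it follows that $\|f\|_2\le\sqrt{2\sigma}\|f\|_1$.

On the circle $|s|=\rho+r$ we have $|\hat\phi_l(s)|\le\sqrt{2a_l}\,r^{-1}e^{2\sigma/r}$. By Cauchy–Schwarz, $|\hat f(s)|\le(2\sigma/r)e^{2\sigma/r}\|f\|_1$ there. Now use $f^{(j)}(t)=\frac1{2\pi\mathrm i}\oint s^j\hat f(s)e^{st}ds$. ∎

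Let $\Pi=\prod_j\beta_j$. Define $h_\Lambda\in\mathcal E(\Lambda)$ by $\hat h_\Lambda=1-\Pi$, and put
$$h(t)=\sum_{j\ge0}\frac{(-t)^j}{j!\,(j+1)!},\qquad\text{so that}\qquad\hat h(s)=1-e^{-1/s}.$$

**Lemma 9.** *Fix $b\ge1$ and an integer $q\ge4b$. Suppose that $2\sigma(\Lambda)=1$, $\rho(\Lambda)\le\eta\le1/4$ and $a:=\min a_j\ge\eta^b$. Then*
$$|h_\Lambda^{(q)}(t)|\le c_{b,q}(1+t)^{-2}e^{-at/(2n)}\qquad(t\ge0). \tag{6}$$
*Along any sequence of such multisets with $\eta\to0$, we have $h_\Lambda\to h$ locally uniformly on $\mathbb C$ and $h_\Lambda^{(q)}\to h^{(q)}$ in $L^1$.*

*Proof.* Integrate over the boundary of $\{|s|<1,\ \operatorname{Re}s<-a/(2n)\}$, which encloses $\Lambda$. We have
$$h_\Lambda^{(q)}(t)=-\frac1{2\pi\mathrm i}\oint s^q\Pi\,e^{st}ds,\qquad t^2h_\Lambda^{(q)}(t)=-\frac1{2\pi\mathrm i}\oint(s^q\Pi)''e^{st}ds.$$
On the arc, $|\beta_j|\le1+8a_j/3$. On the vertical segment, $|\beta_j|\le(2n+1)/(2n-1)$. So every product of some of the $\beta_j$ has modulus at most $e^2$ on the contour. With $d=\operatorname{dist}(s,\Lambda)$ and $\sum2a_j=1$, the product rule gives
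$$|\Pi'|\le e^2d^{-2},\qquad|\Pi''|\le e^2(2d^{-3}+d^{-4}).$$
If $|s|\ge2\eta$, then $d\ge|s|/2$. Otherwise $s$ lies on the segment and $d\ge a/2\ge\eta^b/2$. In both cases $d\ge2^{-b-1}|s|^b$. Since $q\ge4b$, both $s^q\Pi$ and $(s^q\Pi)''$ are bounded on the contour in terms of $b$ and $q$. This proves (6).

On $|s|=1$ we have $\sum_j\log\beta_j(s)=-1/s+O(\eta)$. Integrating over this circle gives the locally uniform convergence. Convergence in $L^1$ follows from (6) by dominated convergence. ∎

### B.3 Building Blocks for Damped Families

*Proof of Proposition 2, damped case.* Take $\theta=1/4$, and let $p$ be the largest integer with $2^{p^2}\le N^{\varepsilon/2}$. Then $\rho/\omega_i\le4N^{-\varepsilon/2}$ for $i\le p$.

Discard the eigenvalues with $a_j<\sigma/(2N)$. The remaining $a_j$ sum to at least $\sigma/2$. From these, fill $\Lambda_1,\dots,\Lambda_p$ in turn, adding a real eigenvalue or a conjugate pair until $\sigma_i:=\sigma(\Lambda_i)\ge\omega_i$. For large $N$ we get $\sigma_i\le\omega_i+2\rho\le2\omega_i$. The eigenvalues do not run out, because $\sum2\omega_i<\sigma/2$.

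The multiset $\Lambda_i'=\Lambda_i/(2\sigma_i)$ has moduli at most $\eta=2N^{-\varepsilon/2}$ and real parts at most $-1/(4N)$. For large $N$, Lemma 9 applies with $b=3/\varepsilon$. Fix an integer $q\ge4b$.

Since $h^{(j)}(0)=(-1)^j/(j+1)!$, we have $h^{(q)}(0)h^{(q+2)}(0)\ne h^{(q+1)}(0)^2$. By the convergence in Lemma 9, there is a combination $g_i$ of $h_{\Lambda_i'}^{(q)}$ and $h_{\Lambda_i'}^{(q+1)}$ with $g_i(0)=1$ and $g_i'(0)=0$, whose coefficients are bounded uniformly in $i$ and large $N$.

Put $f_i(t)=g_i(2\sigma_it)\in\mathcal E(\Lambda_i)$. By (6), for $j\le2$,
$$|f_i^{(j)}(t)|\le c\,\sigma_i^{\,j}(1+2\sigma_it)^{-2}e^{-\sigma t/(4N^2)}.$$
Integrating against $e^{\alpha t}$ gives (3). ∎

Once $\rho\le N^{-\varepsilon}\sigma$ holds, the constants and the threshold for $N$ in this proof depend only on $\varepsilon$.

## Appendix C FouT Construction

*Proof of Proposition 2 for FouT.* We find long, nearly arithmetic runs of eigenvalues and then sum their exponentials with smooth weights.

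**The eigenvalue equation.** By (5), a point $s$ with $\operatorname{Re}s<0$ is an eigenvalue if $1+\gamma\sum_{|n|\le M}(s-2\pi\mathrm in)^{-1}=0$. The sum equals $\frac12\coth(s/2)-R(s)$, where
$$R(s)=\sum_{n>M}\frac{2s}{s^2+4\pi^2n^2}.$$
It therefore suffices to solve
$$e^s=\Phi(s):=\frac{2-\gamma-2\gamma R(s)}{2+\gamma-2\gamma R(s)},\qquad\operatorname{Re}s<0. \tag{7}$$
For $|s|\le M$, each term of $R(s)/s$ has real part and modulus comparable to $n^{-2}$. Thus $|R(s)|\asymp|s|/N$. Also $|\Phi(0)|<1$. We can therefore fix $\theta,\alpha>0$, depending only on $\gamma$, such that on $0<|s|\le6\pi\theta\sigma$ the function $\Phi$ is analytic and
$$|\Phi(s)|\le e^{-2\alpha},\qquad|\Phi(s)|\asymp\begin{cases}1,&\gamma\ne2,\\|s|/N,&\gamma=2.\end{cases}$$

**A run of eigenvalues.** Let $p$ be the largest integer with $2^{p^2}\le\sqrt N$. Fix $i\le p$ and write $m=\omega_i$, so that $\theta\gamma\sqrt N\le m\le\theta\sigma$.

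On the disc $|s-3\pi\mathrm im|<\frac52\pi m$ we have $|s|\asymp m$. There $\Phi$ has an analytic logarithm $\ell$, which we take to be principal at the centre. Its real part is at most $-2\alpha$ and has oscillation $O(1)$. On the smaller disc $U=\{|s-3\pi\mathrm im|\le2\pi m\}$, the Borel–Carathéodory and Cauchy estimates give
$$\ell=O(\log N),\qquad\ell'=O(m^{-1}),\qquad\ell''=O(m^{-2}).$$

For large $N$ and real $\nu\in[m,2m]$, the map $s\mapsto2\pi\mathrm i\nu+\ell(s)$ is a contraction of $U$ into its interior. Write its fixed point as $\lambda(\nu)=2\pi\mathrm i\nu+\mu(\nu)$, where $\mu=\ell\circ\lambda$. Implicit differentiation gives $\lambda'=2\pi\mathrm i/(1-\ell'(\lambda))$. Hence
$$\operatorname{Re}\mu\le-2\alpha,\qquad\mu'=O(m^{-1}),\qquad\mu''=O(m^{-2}). \tag{8}$$

For integer $\nu$, the point $\lambda(\nu)$ solves (7). Let $\Lambda_i$ consist of these eigenvalues and their conjugates. Their moduli lie in $[\pi\omega_i,5\pi\omega_i]$. Since $\omega_{i+1}\le\omega_i/8$, the sets $\Lambda_i$ are disjoint.

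**The block.** Fix a nonzero smooth function $w\ge0$ with compact support in $(1,2)$, and put
$$Z=\sum_nw(n/m)\asymp m,\qquad g(t)=Z^{-1}\sum_nw(n/m)e^{\lambda(n)t}.$$
For $j\le2$ and $t\ge0$ we have $g^{(j)}(t)=\sum_n\psi(n)e^{2\pi\mathrm int}$, where $\psi(\nu)=Z^{-1}w(\nu/m)\lambda(\nu)^je^{\mu(\nu)t}$. By (8),
$$|\psi|\le c\,m^{j-1}e^{-2\alpha t},\qquad|\psi''|\le c\,m^{j-3}(1+t)^2e^{-2\alpha t}.$$
Multiplying the sum by $(1-e^{2\pi\mathrm it})^2$ replaces $\psi$ by its second difference. Both sums have $O(m)$ terms, and the two resulting estimates give
$$|g^{(j)}(t)|\le\frac{c\,m^j(1+t)^2e^{-2\alpha t}}{1+m^2\sin^2\pi t}.$$
The integral of $(1+m^2\sin^2\pi t)^{-1}$ over a unit interval is $(1+m^2)^{-1/2}$. Summing over unit intervals yields $\|g^{(j)}\|_*\le c\,m^{j-1}$.

Finally, $g(0)=1$, and $g'(0)\in U$ by convexity. So $\xi=\operatorname{Re}g'(0)/\operatorname{Im}g'(0)$ satisfies $|\xi|\le2$. The function $f_i=\operatorname{Re}\big((1+\mathrm i\xi)g\big)$ lies in $\mathcal E(\Lambda_i)$ and satisfies (3). ∎

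## Appendix D Approximation Error

### D.1 Upper Bounds

*Proof of Theorem 4.* Take $N$ so large that $p\ge k-1$. Apply (2) with $f=K_k$, for which $f^{(k-1-j)}=K_{j+1}$ and $f^{(k)}=K_0$. By Proposition 3,
$$\dot u(t)-y(t)=(K_k*u^{(k)})(t)+\sum_{j<k}K_{j+1}(t)\,u^{(j)}(0).$$
The first term has modulus at most $L\|K_k\|_1\le c_kL\sigma^{1-k}$. Since $K_{j+1}'=K_j$,
$$|K_{j+1}(t)|\le\int_t^\infty|K_j|\le c_j\sigma^{1-j}e^{-\alpha t}.$$
With infinite context the sum is absent. ∎

*Proof of Corollary 6.* Take $p\ge k$. Since $K_1(0)=0$, we have $u_N=-K_1*u$. Equation (2) with $f=K_{k+1}$ gives
$$u(t)-u_N(t)=(K_{k+1}*u^{(k)})(t)+\sum_{j<k}K_{j+2}(t)\,u^{(j)}(0).$$
Estimate the terms as above. ∎

### D.2 Lower Bound and Exact Constant

*Proof of Theorem 5(a).* Apply Lemma 8 to a $k$-kernel $K$ with $j=k-2$, $t=0$ and $r=2\sigma$. It gives $1\le e(\rho+2\sigma)^{k-1}\|K\|_1$, and Proposition 1 gives the lower bound. FouT and damped families have $\rho=O(\sigma)$, so Theorem 4 matches it. ∎

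For part (b), write $Jf=(f(0),\dots,f^{(k-2)}(0))$. Fix an integer $q_0\ge8/\varepsilon$ and let $S=\operatorname{span}\{h^{(q)}:q\ge q_0\}$. Lemma 9 and the power series of $h$ show that $S\subset\mathcal P$.

**Lemma 10.** *In the $L^1$ norm, $S$ is dense in $\mathcal P$ and $J$ is continuous on $\mathcal P$. Moreover $J(S)=\mathbb R^{k-1}$.*

*Proof.* For $f\in\mathcal P$, define the radial function $F(x)=f(|x|^2/4)$ on $\mathbb R^2$. Then $\|F\|_{L^1(\mathbb R^2)}=4\pi\|f\|_1$, and $F$ extends to an entire function that is $O(e^{|z|})$ on $\mathbb C^2$. By the Paley–Wiener theorem [15], the Fourier transform of an integrable function with such an extension vanishes outside the unit disc. Fourier inversion then bounds each derivative of $F$ at $0$ by a constant times $\|f\|_1$. So $J$ is continuous.

Termwise integration gives
$$\int_{|\xi|<1}(1-|\xi|^2)^qe^{\mathrm ix\cdot\xi}\,d\xi=\pi q!\sum_{j\ge0}\frac{(-|x|^2/4)^j}{j!\,(j+q+1)!}=(-1)^q\pi q!\,h^{(q)}(|x|^2/4). \tag{9}$$
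Let $\chi$ be a real radial Schwartz function with $\chi(0)=1$ and compactly supported Fourier transform. The functions $F(rx)\chi(\zeta x)$, with $r<1$ close to $1$ and then $\zeta$ small, approximate $F$ in $L^1$. For density we may therefore assume that the Fourier transform $w$ of $F$ is smooth, real, radial and compactly supported in the open disc.

Approximate $w/(1-|\xi|^2)^{q_0}$ by polynomials in the $C^2$ norm of the closed disc. Averaging over rotations makes them polynomials in $1-|\xi|^2$. Multiplying by $(1-|\xi|^2)_+^{q_0}$ shows that $w$ is a $C^2$ limit of combinations of the functions $(1-|\xi|^2)_+^q$ with $q\ge q_0$. Their inverse transforms converge in $L^1$, by Plancherel's theorem and
$$\|G\|_{L^1(\mathbb R^2)}\le c\,\|(1+|x|^2)G\|_{L^2(\mathbb R^2)}.$$
By (9), this proves density.

If $J(S)\ne\mathbb R^{k-1}$, some nonzero vector $(b_j)$ satisfies $\sum_jb_j/(q+j+1)!=0$ for all $q\ge q_0$. This is impossible, because the first nonzero term dominates as $q\to\infty$. ∎

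*Proof of Theorem 5(b).* Lemma 10 gives $0<\kappa_k<\infty$. If $K\in\mathcal E(\Lambda)$ is a $k$-kernel, then $r^{2-k}K(rt)\in\mathcal E(r\Lambda)$ is a $k$-kernel of norm $r^{1-k}\|K\|_1$. We may therefore normalize $2\sigma=1$. Then $\rho\le N^{-\varepsilon}/2$, and we must show $E_k\to\kappa_k$.

*Upper limit.* Discard the eigenvalues with $a_j<N^{-2}$. This lowers $\sigma$ by at most $1/N$. Rescale the rest, by a factor tending to one, to a multiset $\Lambda_N$ with $2\sigma(\Lambda_N)=1$. For large $N$, Lemma 9 applies with $\eta=N^{-\varepsilon}$ and $b=2/\varepsilon$.

For $g\in S$, let $g^N\in\mathcal E(\Lambda_N)$ be the same combination of derivatives with $h$ replaced by $h_{\Lambda_N}$. Then $g^N\to g$ in $L^1$ and $Jg^N\to Jg$. Fix $g_0,\dots,g_{k-2}\in S$ whose images under $J$ are the standard basis.

Let $f\in\mathcal P$ be a $k$-kernel and let $\zeta>0$. Choose $g\in S$ with $\|f-g\|_1\le\zeta$, so that $|Jf-Jg|=O(\zeta)$. The matrix with columns $Jg_j^N$ tends to the identity. For large $N$, we can thus turn $g^N$ into a $k$-kernel by adding a combination of the $g_j^N$ with coefficients $O(\zeta)$. Undoing the rescaling, we get $\limsup E_k\le\|f\|_1+O(\zeta)$. Hence $\limsup E_k\le\kappa_k$.

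*Lower limit.* Take minimizing kernels along a subsequence on which $E_k$ tends to $E=\liminf E_k<\infty$. By Lemma 8 they are locally bounded on $\mathbb C$. A further subsequence converges locally uniformly to an entire $k$-kernel $f$, and Fatou's lemma gives $\|f\|_1\le E$.

Since $\rho\to0$, Lemma 8 also gives $|f(t)|\le Ee^{1/r+r|t|}$ for every $r>0$. Choosing $r=|t|^{-1/2}$ shows that $f\in\mathcal P$. Hence $E\ge\kappa_k$. ∎

## Appendix E Discretization

*Proof of Corollary 7.* Under either rule, $\bar A=\varphi(A)$ and $\bar B=\psi(A)B$. Here $\varphi$ and $\psi$ are analytic and nonzero near the disc $|\lambda|\le1/\Delta$, and $\varphi$ is injective there. So $A$ is a polynomial in $\bar A$, the matrix $\bar A$ is invertible, and $(\bar A,\bar B)$ is controllable. Counting dimensions, the transfer function
$$H(w)=\bar D+\bar C(I-w\bar A)^{-1}\bar B$$
can be any real rational function $P(w)/\det(I-w\bar A)$ with $\deg P\le N$.

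Write the eigenvalues of $\bar A$ as $e^{\Delta\tilde\lambda}$. For zero-order hold, $\tilde\lambda=\lambda$. For the bilinear rule, $\tilde\lambda=\frac2\Delta\operatorname{artanh}(\Delta\lambda/2)$. On $|z|\le1/2$, the derivative of $\operatorname{artanh}z$ has modulus at most $4/3$ and real part at least $4/5$. Integrating it from $0$, and horizontally from the imaginary axis, gives
$$|\tilde\lambda|\le\tfrac43|\lambda|,\qquad-\operatorname{Re}\tilde\lambda\ge-\tfrac45\operatorname{Re}\lambda.$$
Thus a damped spectrum remains damped, with exponent $\varepsilon/2$ uniformly in $\Delta$, and its new value of $\sigma$ is at least $4\sigma/5$.

In every case, Proposition 2 supplies blocks $f_1,\dots,f_{k-1}$ for the spectrum $\{\tilde\lambda\}$. Put $F_i(w)=\sum_{j\ge0}f_i(j\Delta)w^j$. This rational function has denominator $\prod_{\tilde\lambda\in\Lambda_i}(1-e^{\Delta\tilde\lambda}w)$. It vanishes at infinity and equals $1$ at $w=0$. Hence
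$$1-wH(w)=(1-w)^kF_1(w)\cdots F_{k-1}(w)$$
defines a function $H$ of the required form, and so defines $\bar C$ and $\bar D$.

The error $u_{n+1}-\hat u_{n+1}$ is the filter $F_1\cdots F_{k-1}$ applied to the $k$-th backward differences of the samples. These differences are bounded by $L\Delta^k$. Comparing each sample of $f_i$ with the mean of $f_i$ over the following interval gives
$$\sum_{j\ge0}|f_i(j\Delta)|\le\Delta^{-1}\|f_i\|_1+\|f_i'\|_1\le c_k\Big(1+\frac1{\Delta\sigma}\Big).$$
The error is therefore at most $c_kL\Delta^k\big(1+1/(\Delta\sigma)\big)^{k-1}=c_kL\Delta(\Delta+1/\sigma)^{k-1}$. ∎
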